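\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dind}{d^{\mathrm{ind}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
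\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Optimal Effective Dimension for\\Constrained Active Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active constrained regression, a learner who knows $A\in\RR^{n\times d}$ and a convex set $\cC$ must approximately minimize $\norm{Ax-b}_2^2$ over $\cC$ while reading few entries of $b$. Gajjar, Kumar, Makkar, Musco and Zhou recently showed that $\tilde O(\deff/\eps)$ entries suffice, where $\deff$ is the regularized leverage score mass of the best ellipsoid enclosing $\cC$. We determine the smallest quantity that can take the place of $\deff$ in such a bound. For every design and every compact convex set, it equals, up to polylogarithmic factors in $n$, the squared mean width of the localized feasible set under worst-case \emph{independent} noise of unit variance. The lower bound holds on each instance, against all adaptive algorithms. The upper bound is attained by one polynomial-time algorithm, which uses polylogarithmically many batches of queries and needs only a separation oracle for $\cC$. The new dimension is $O(\deff)$ and can be exponentially smaller. The algorithm also adapts to the tangent cone at the unknown optimum, giving a row-sampling counterpart of the sketching bound of Pilanci and Wainwright. Finally, adaptivity is necessary: there are instances with $\deff=\tilde O(\sqrt n)$ on which every non-adaptive algorithm making polynomially many oracle calls must read $\Omega(n)$ labels.
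\end{abstract}

\section{Introduction}

Active constrained linear regression asks for an approximate solution of
\[
\opt\coloneqq\min_{x\in\cC}\cL(x),\qquad \cL(x)\coloneqq\norm{Ax-b}_2^2,
\]
when $A\in\RR^{n\times d}$ and $\cC\subseteq\RR^d$ are known but each entry of $b$ must be paid for. Nothing is assumed about $b$. We take $\cC$ to be compact and convex. An algorithm is \emph{$(\eps,\lambda)$-accurate} if, for every $b$, it returns with probability at least $2/3$ a point $\hat x\in\cC$ with
\[
\cL(\hat x)\le(1+\eps)\opt+\lambda .
\]
The parameter $\lambda$ sets the scale at which the constraint is seen. Taking $\lambda\approx\eps\,\opt$ gives a relative-error guarantee.

\textbf{Earlier work on active regression.} Without constraints, leverage score sampling uses $O(d\log d+d/\eps)$ queries, and the optimal worst-case bound is $\Theta(d/\eps)$ \cite{Sarlos,ChenPrice}. For nonlinear model classes, a standard replacement for the leverage score is the sensitivity, or generalized Christoffel function \cite{CS4ML}. This gives sufficient sample sizes for structured classes. Whether they are near-optimal is unclear in general \cite{Adcock}.

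\textbf{Bounds that use the constraint.} When arbitrary linear measurements of $b$ are allowed, the sketch size is controlled by the squared Gaussian width of the tangent cone of $A\cC$ at the optimum \cite{PW}. Gajjar et al.\ \cite{GKMMZ} asked for an analogue in which only entries of $b$ can be read. They enclose $\cC$ in an ellipsoid $\cE(c,Q)=\{x:(x-c)^\top Q(x-c)\le1\}$ and obtain $(\eps,\lambda)$-accuracy from $\tilde O(d_\lambda(A;Q)/\eps)$ queries, where
\[
d_\lambda(A;Q)\coloneqq\tr\big(A(A^\top A+\lambda Q)^{-1}A^\top\big).
\]
Their effective dimension $\deff$ is the infimum of this mass over enclosing ellipsoids. They prove a matching lower bound for axis-aligned ellipsoids, a repeated identity design, and small $\eps$. They close with four questions: whether structured sets admit better bounds, whether the best ellipsoid can be found efficiently, what the sharp measure is for general designs, and whether adaptive queries help.

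\textbf{The optimal effective dimension.} Let $m^\star(\eps,\lambda)$ be the least query budget of an $(\eps,\lambda)$-accurate algorithm for the instance $(A,\cC)$. The algorithm may be adaptive, computationally unbounded, and tailored to the instance. Define
\[
D_\lambda(A,\cC)\coloneqq\sup_{0<\eps\le1}\ \eps\cdot m^\star(\eps,\lambda).
\]
This is the smallest $D$ such that $D/\eps$ queries suffice at every accuracy. Any bound of the form ``dimension over $\eps$'' is an upper bound on $D_\lambda$. Our goal is to determine $D_\lambda$ itself.

\textbf{Our proposed dimension.} Consider the normalized prediction changes available near a feasible point $x$,
\[
L_\lambda(x)\coloneqq\big\{A(x'-x)/\sqrt\lambda:\ x'\in\cC,\ \norm{A(x'-x)}_2^2\le\lambda\big\},
\]
and their mean width $\EE\max_{y\in L_\lambda(x)}|\inner Zy|$ under centered noise $Z$ with unit variances. Sketching bounds take $Z$ to be Gaussian. The ellipsoid mass controls this width for all $Z$ with \emph{uncorrelated} coordinates. The right choice for label queries lies between the two. We take the worst $Z$ with \emph{independent} coordinates, and write $\dind_\lambda(x)$ for the squared width and $\dind_\lambda(\cC)$ for its supremum over $x$.

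\subsection{Our contributions}

Our results address all four questions for convex constraints.

\textbf{A characterization for every instance.} For all $A$, $\cC$ and $0<\lambda<\diam(A\cC)^2/4$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:main}
\frac{c\,\dind_\lambda(\cC)}{\log^{10}n}\ \le\ D_\lambda(A,\cC)\ \le\ C\,\dind_\lambda(\cC)\log^{13}n .
\end{equation}
Neither symmetry of $\cC$ nor repetition of rows is assumed. If rows are repeated, the complexity is $\tilde\Theta(\dind_\lambda(\cC)/\eps)$ at each sufficiently small $\eps$ (Corollary~\ref{cor:repeat}). We have not optimized the logarithms.

\textbf{An efficient algorithm for all convex constraints.} The upper bound is achieved in polynomial time from a separation oracle. Since $\dind_\lambda(\cC)\le5\deff$, the algorithm matches the best enclosing ellipsoid, up to logarithms, without finding it. It also satisfies a bound in terms of $\dind_\lambda(x^\star)$ at the unknown optimum $x^\star$, and hence in terms of the tangent cone there (Theorem~\ref{thm:local}).

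\textbf{Estimation in an arbitrary norm.} The main tool estimates any vector, in any norm, from adaptive coordinate queries (Theorem~\ref{thm:est}). Up to logarithms, the error is what it would be if the sampling noise were independent and spread evenly over the rows, however the vector is concentrated.

\textbf{Necessity of adaptivity.} No non-adaptive algorithm attains $\dind_\lambda$ in general (Example~\ref{ex:blocks}). Moreover, no efficient non-adaptive algorithm attains even $\deff$ from a separation oracle, and a near-optimal ellipsoid cannot be found in this model (Theorem~\ref{thm:nonadaptive}).

\section{Preliminaries}

\textbf{Notations.} We assume that $n\ge2$ and that $A$ has full column rank. The letters $c,C$ denote absolute constants, except when $c$ is the center of an ellipsoid. We write $B_p$ for the unit ball of $\ell_p^n$, $\circ$ for the entrywise product, and $\sigma$ for a vector of independent uniform signs. For $R\subseteq[n]$, $\one_R$ is its indicator vector, and $R_q$ is the random subset that keeps each element independently with probability $q$. For a compact $L\subseteq\RR^n$, let
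\[
\norm z_L\coloneqq\max_{y\in L}|\inner zy|,\qquad f(w)\coloneqq\EE\norm{\sigma\circ w}_L .
\]
Both are seminorms, and $f(w)\le f(w')$ whenever $|w|\le|w'|$ entrywise. Convexity of $\cC$ gives
\begin{equation}\label{eq:growth}
\norm{A(x-x^\star)}_2^2\le\cL(x)-\opt\qquad(x\in\cC).
\end{equation}

\textbf{Computational model.} An algorithm is \emph{efficient} if it runs in polynomial time given a separation oracle for $\cC$ and the usual inner and outer radii \cite{GLS}. As in \cite{GKMMZ}, we treat convex programs as solved exactly. Precision is discussed at the end of Appendix~\ref{app:regression}.

\textbf{Revisiting ellipsoid-regularized sampling.} We use the algorithm of Gajjar et al.\ as a warm start. The following additive form of their guarantee is established in the proof of their Theorem~8.

\begin{lemma}[{\cite[Appendix B]{GKMMZ}}]\label{lem:source}
Let $\cC\subseteq\cE(c,Q)$, $\lambda>0$ and $\eps\in(0,1]$. Given the ellipsoid, an efficient non-adaptive algorithm with $O\big(1+d_\lambda(A;Q)(\log(2d)+1/\eps)\big)$ queries returns $\hat x\in\cC$ such that $\cL(\hat x)\le(1+\eps)\opt+12\lambda$ with probability at least $0.9$.
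\end{lemma}

\section{Adaptive constraint-informed sampling}

\subsection{The independent width}

\begin{definition}[Independent width]
Call a random $Z\in\RR^n$ \emph{admissible} if its coordinates are independent, with mean zero and variance at most one. Set
\[
W(L)\coloneqq\sup_{Z\text{ admissible}}\EE\norm Z_L,\qquad
\dind_\lambda(x)\coloneqq W(L_\lambda(x))^2,\qquad
\dind_\lambda(\cC)\coloneqq\sup_{x\in\cC}\dind_\lambda(x).
\]
\end{definition}

For $\mu\ge\lambda$, convexity gives
\begin{equation}\label{eq:mono}
L_\mu(x)\subseteq L_\lambda(x)\subseteq\sqrt{\mu/\lambda}\,L_\mu(x).
\end{equation}
If $\lambda<\diam(A\cC)^2/4$, then each $L_\lambda(x)$ contains a unit vector, and a Gaussian $Z$ shows that
\begin{equation}\label{eq:nontrivial}
W(L_\lambda(x))\ge\sqrt{2/\pi}>3/4 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $L\subseteq\RR^n$ be compact, and let $\overline W(L)\coloneqq\max_{1/n\le p\le1}p^{-1/2}\,\EE f(\one_{[n]_p})$.
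\begin{enumerate}
\item[(a)] $\sum_i\norm{e_i}_L^2\le3W(L)^2$.
\item[(b)] $\overline W(L)\le W(L)\le C\,\overline W(L)\log n$.
\item[(c)] If $\cC\subseteq\cE(c,Q)$, then $\dind_\lambda(\cC)\le5d_\lambda(A;Q)$. If $\cE(c,Q)\subseteq\cC$, then $d_\lambda(A;Q)\le2\dind_\lambda(\cC)$.
\end{enumerate}
\end{lemma}

Thus $W^2$ accounts for both the squared Gaussian width and the total sensitivity. By part (b), $W$ can be estimated without labels, by fitting random signs on random subsets of the rows. The proof is in Appendix~\ref{app:tech}.

\begin{example}[The $\ell_1$ ball]
Let $\cC$ be the unit $\ell_1$ ball. Then $\norm Z_{L_\lambda(x)}\le2\lambda^{-1/2}\norm{A^\top Z}_\infty$. Symmetrization and the subgaussian maximal inequality give $(\EE\norm{A^\top Z}_\infty)^2\le8\log(2d)\sum_i\norm{a_i}_\infty^2$, where $a_i$ is the $i$-th row. If $A$ is an orthonormal Hadamard matrix, then $\dind_\lambda(\cC)=O(\log(2d)/\lambda)$. Every enclosing ellipsoid has $Q_{jj}\le1$ for all $j$, so $\deff\ge d/(1+\lambda)$. At a $k$-sparse boundary point $x$, feasible directions $v$ satisfy $\norm v_1\le2\sqrt k\norm v_2$, so $\dind_\lambda(x)=O(k\log(2d))$ for every $\lambda$. \hfill$\lozenge$
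\end{example}

\begin{example}[A limitation of non-adaptive sampling]\label{ex:blocks}
This instance follows Heinrich \cite{Heinrich}. Let $A=I_n$ with $n=k^2$, split the coordinates into $k$ blocks of size $k$, and take $\cC=\{x:\sum_j\norm{x^{(j)}}_\infty\le1\}$ and $\lambda=k/4$. For admissible $Z$, each $\norm{Z^{(j)}}_1$ has mean and variance at most $k$. Hence $\EE\max_j\norm{Z^{(j)}}_1\le2k$ and $\dind_\lambda(\cC)\le64\sqrt n$. Now let $b$ consist of random signs on one random block. An accurate algorithm must read a constant fraction of that block, which takes $\Omega(n)$ queries if they are chosen in advance. \hfill$\lozenge$
\end{example}

\subsection{Estimating a residual with decoy rows}

In Example~\ref{ex:blocks}, uniform sampling fails because its noise is concentrated on a set of rows that the model can fit. We need to find such rows for a general $L$, where there are no blocks to inspect.

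Our approach mixes the sampled rows that carry large values with a larger number of uniformly random \emph{decoy} rows, whose labels are never read. We then discard a small fraction of the mixture so that random signs on the remainder are as hard to fit as possible. Rows that tend to survive can be sampled at the current rate. The others are postponed to a later batch, where the rate is higher.

Formally, fix $R\subseteq[n]$ and $\gamma\in(0,1)$, and let $\tau=\max_{i\in R}\norm{e_i}_L$. For $S\subseteq R$, let $\mathcal P_S$ be the set of $w\in[0,1]^n$ supported on $S$ with $\sum_iw_i\ge(1-\gamma)|S|$. The \emph{trimming} of $S$ is a random point $w(S)\in\mathcal P_S$ with
\begin{equation}\label{eq:trim}
\EE f(w(S))\le\min_{w\in\mathcal P_S}f(w)+\tau\sqrt{|S|}.
\end{equation}
We compute it by $|S|$ steps of averaged projected stochastic subgradient descent. A stochastic subgradient costs one linear maximization over $L\cup(-L)$ and has norm at most $\tau\sqrt{|S|}$ on $S$. Since $\mathcal P_S$ has diameter at most $\sqrt{|S|}$, the standard bound \cite{NJLS} gives \eqref{eq:trim}.

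\begin{algorithm}[t]
\caption{Estimation with decoy rows}\label{alg:est}
\begin{algorithmic}[1]
\Statex \textbf{Given:} Compact $L\subseteq\RR^n$, query access to $r\in\RR^n$, sample size $m\ge1$.
\State Set $J=\lceil\log_2n\rceil$, $\gamma=1/(16J)$, $u=\lceil C_0\log n\rceil$ for a large constant $C_0$, and $U=[n]$.
\While{$|U|>2m/\gamma$}
\State Let $R$ be the $\lceil|U|/2\rceil$ rows of $U$ with the smallest $\norm{e_i}_L$, and set $q=m/|R|$.
\State Query $r$ on independent copies $P^0,P^1,\dots,P^u$ of $R_q$.
\State Order $R$ by decreasing $|r_i|$, breaking ties by index. For $0\le\ell\le J$, let $T^\ell$ be the initial segment ending at the $(2^\ell u)$-th element of $P^0$, or $R$ if there is no such element.
\State Set $s_\ell=\min\{|R|,2^{\ell+1}u/q\}$ and $p_\ell=qs_\ell/(\gamma|R|)$.
\State For $\ell\in[J]$ and $t\in[u]$, let $S^{\ell,t}$ be the union of $P^t\cap T^\ell$ and a fresh copy of $R_{p_\ell}$.
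\State For $i\in R$ and $\ell\in[J]$, set $\hat\theta_i^\ell=\frac1u\sum_{t=1}^uw_i(S^{\ell,t}\cup\{i\})$.
\State Let $G$ be the $\lceil|R|/2\rceil$ rows of $R$ with the largest $\min_\ell\hat\theta_i^\ell$.
\State Query a fresh $G_q$. Set $\hat r_i=r_i/q$ on $G_q$ and $\hat r_i=0$ on $G\setminus G_q$. Remove $G$ from $U$.
\EndWhile
\State Query all of $U$, set $\hat r_i=r_i$ there, and \Return $\hat r$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:est} applies trimming at every magnitude of $r$. It does not know the sets $T^\ell$, but it uses only $P^t\cap T^\ell$, which the queried values determine.

\begin{theorem}\label{thm:est}
Algorithm~\ref{alg:est} makes $O(m\log^2n)$ queries in expectation, in $O(\log n)$ batches. It uses $\mathrm{poly}(n)$ arithmetic operations and linear maximizations over $L$. For every $r\in\RR^n$,
\[
\EE\norm{\hat r-r}_L\le C\log^{7/2}n\cdot\frac{W(L)\,\norm r_2}{\sqrt m}.
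\]
By combining $O(\log(2/\delta))$ runs, the same error bound holds with probability $1-\delta$, using $O(m\log^2n\log(2/\delta))$ queries in the worst case.
\end{theorem}

\textbf{Proof sketch.} The decoys alone have Rademacher average at most $W(L)\sqrt{p_\ell}$. The real rows make up about a $\gamma$ fraction of the mixture, so the trimmed mixture has a comparable average. Trimming cannot tell how a row entered the mixture, and the decoys cover $R$ uniformly, so most rows of $R$ are usually kept. The difficulty is that the trimmed rows vary with the sample, whereas we need one set $G$ on which a fresh, untrimmed sample behaves well. We bridge this gap by averaging the trimming over weakly correlated copies of the sample. An entropy inequality shows that the average gives weight $\Omega(1/\log n)$ to essentially all sampled rows of $G$ at once. The full proof is in Appendix~\ref{app:est}.

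\subsection{Constrained regression from residual estimates}

The quadratic part of $\cL$ is known, so labels are needed only for its linear part. Algorithm~\ref{alg:reg} estimates that part on a sequence of shrinking neighborhoods.

\begin{algorithm}[t]
\caption{Localized regression}\label{alg:reg}
\begin{algorithmic}[1]
\Statex \textbf{Given:} $A$, $\cC$, query access to $b$, $x_0\in\cC$, radius $\rho_0>0$, steps $N\ge1$, $m\ge1$, $\delta\in(0,1)$.
\For{$t=0,\dots,N-1$}
\State Set $\rho_t=2^{-t}\rho_0$ and $M_t=A(\cC-x_t)\cap\rho_tB_2$.
\State Obtain an estimate $\hat r$ of $b-Ax_t$ in $\norm\cdot_{M_t}$ from Theorem~\ref{thm:est}, with failure probability $\delta/N$.
\State Define $x_{t+1}\in\cC$ by $A(x_{t+1}-x_t)=\argmin_{v\in M_t}\norm{v-\hat r}_2$.
\EndFor
\State \Return $x_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bound at the optimum]\label{thm:local}
Algorithm~\ref{alg:reg} is efficient and makes $O(Nm\log^2n\log(2N/\delta))$ queries in $O(N\log n)$ batches. Let $\eps\in(0,1]$ and $\lambda\ge\max\{\eps\,\opt,4^{-N}\rho_0^2\}$. Suppose that $\norm{A(x_0-x^\star)}_2\le\rho_0$ or $\cL(x_0)\le\opt+\lambda$. If
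\[
m\ge CN^2\log^7n\cdot\dind_\lambda(x^\star)/\eps,
\]
then $\cL(x_N)\le\opt+2\lambda$ with probability at least $1-\delta$.
\end{theorem}

The algorithm is not given $\eps$, $\lambda$ or $\opt$, and one may always take $\rho_0=\diam(A\cC)$. With $\lambda=\eps\,\opt$ and $N$ logarithmic in $\rho_0^2/\lambda$, we obtain a $(1+2\eps)$-approximation from $\tilde O(W(\mathcal T\cap B_2)^2/\eps)$ labels, where $\mathcal T$ is the tangent cone of $A\cC$ at $Ax^\star$. For the global bound, a warm start removes the dependence on the diameter.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\lambda<\diam(A\cC)^2/4$ and $\eps\in(0,1]$. There is an efficient algorithm, using $O(\log^2n)$ batches, that is $(\eps,\lambda)$-accurate whenever its query budget is at least $C\,\dind_\lambda(\cC)\log^{13}n/\eps$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:regression}.

\section{Lower bounds}

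We prove two lower bounds, with details in Appendix~\ref{app:lower}:
\begin{enumerate}
\item On every instance, no algorithm improves on $\dind_\lambda(\cC)/\eps$ at all accuracies by more than logarithmic factors.
\item Efficient non-adaptive algorithms can need nearly $\deff^2$ queries.
\end{enumerate}

\subsection{Lower bound for every design and constraint}

\begin{theorem}\label{thm:lower}
For every $A$, $\cC$ and $0<\lambda<\diam(A\cC)^2/4$, we have $D_\lambda(A,\cC)\ge c\,\dind_\lambda(\cC)/\log^{10}n$.
\end{theorem}

\textbf{Proof sketch.} We use the algorithms themselves to bound the width. Let $S=[n]_p$, and consider discretized responses supported on $S$. An adaptive algorithm with $m$ queries sees only $\tilde O(pm)$ nonzero labels on any such response, so it has few possible outputs. These outputs nearly maximize every linear function supported on $S$. Their convex hull therefore approximates the restriction of the feasible set to $S$. Chaining the approximations for $\eps=1/4,1/16,\dots$ bounds the Rademacher average on $S$ by $\tilde O(\sqrt{pD_\lambda})$, and Lemma~\ref{lem:compare}(b) finishes the proof.

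\textbf{Remark on individual accuracies.} Theorem~\ref{thm:lower} does not say that $\dind_\lambda/\eps$ queries are needed at each $\eps$, and this is false in general. For small $\eps$ one can read all $n$ labels. For large $\eps$ one can ignore very thin directions of $\cC$, which is why the lower bound of \cite{GKMMZ} is truncated. That lower bound avoids both effects by repeating rows and taking $\eps$ small. In this setting, ours holds for all designs and constraints. Let $A^{(k)}$ consist of $k$ copies of each row of $A$, scaled by $k^{-1/2}$.

\begin{corollary}\label{cor:repeat}
In the setting of Theorem~\ref{thm:lower}, let $\eps\in(0,1]$ and $k\ge2n/\eps$. With $\dind_\lambda(\cC)$ computed for $A$, the query complexity of $(A^{(k)},\cC)$ satisfies
\[
\frac{c\,\dind_\lambda(\cC)}{\eps\log^{10}n}-n\ \le\ m^\star(\eps,\lambda)\ \le\ \frac{C\,\dind_\lambda(\cC)\log^{13}(nk)}{\eps}.
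\]
\end{corollary}

\subsection{Lower bound for efficient non-adaptive algorithms}

\begin{theorem}\label{thm:nonadaptive}
Let $n$ be a sufficiently large perfect square, $A=I_n$, $\lambda=\sqrt n/4$ and $M\ge2$. There is a family of symmetric convex bodies with separation oracles such that:
\begin{enumerate}
\item[(a)] each body has an enclosing ellipsoid with $d_\lambda(A;Q)=O(\sqrt n\log^2M)$;
\item[(b)] for any $\eps$, a non-adaptive algorithm that is $(\eps,\lambda)$-accurate on the whole family, and makes at most $M$ oracle calls before choosing its queries, needs more than $n/100$ queries.
\end{enumerate}
\end{theorem}

For polynomial $M$, Theorem~\ref{thm:upper} solves these instances efficiently with $\tilde O(\sqrt n/\eps)$ queries. On the other hand, no efficient algorithm finds, with probability $0.9$, an enclosing ellipsoid of mass below $cn/\log n$ for them. Otherwise Lemma~\ref{lem:source}, applied at $\lambda/12$, would contradict (b).

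\section{Conclusion and future work}

The independent width determines the best effective dimension for active regression over any compact convex set, and an efficient adaptive algorithm attains it. Three questions remain. First, our logarithmic factors are large and involve $n$, while the bound of \cite{GKMMZ} has a single $\log d$. Reducing them would be a first step toward a practical method. Second, we have not determined $m^\star(\eps,\lambda)$ at each fixed coarse accuracy. Third, our upper bound uses convexity through \eqref{eq:growth} and \eqref{eq:mono}, so it does not cover nonconvex sets.

\appendix

\section{Proofs for estimation with decoy rows}\label{app:est}

Write $W=W(L)$. The first lemma is a standard consequence of Shearer's inequality, proved as in \cite{GLSS}.

\begin{lemma}\label{lem:shearer}
Let $X$ have a product law $P$ on $\{0,1\}^n$. Form $X'$ by independently keeping each coordinate with probability $\alpha$ and resampling it otherwise. For every $g:\{0,1\}^n\to[0,1]$ and $t>0$,
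\[
\PP\big(\EE[g(X')\mid X]\le\EE g(X)-t\big)\le e^{-2t^2/\alpha}.
\]
\end{lemma}

\begin{proof}
Call the event $E$, assume $P(E)>0$, and let $\mu=P(\cdot\mid E)$. Put $\kappa_i=\EE_\mu\KL(\mu(X_i\mid X_{<i})\,\|\,P_i)$. The chain rule gives $\sum_i\kappa_i=\KL(\mu\|P)=\log(1/P(E))$. For $I\subseteq[n]$, the chain rule and convexity of $\KL$ give $\KL(\mu_I\|P_I)\le\sum_{i\in I}\kappa_i$. Given $E$, the law of $X'$ is $\mu'=\EE_I[\mu_I\otimes P_{I^c}]$, where $I=[n]_\alpha$. Thus $\KL(\mu'\|P)\le\alpha\log(1/P(E))$. Since $\EE_{\mu'}g\le\EE_Pg-t$, Pinsker's inequality gives $2t^2\le\KL(\mu'\|P)$.
\end{proof}

\begin{lemma}[Decoy lemma]\label{lem:decoy}
Let $T\subseteq R\subseteq[n]$ and $p,q\in(0,1]$ satisfy $\tau^2|R|\le3W^2$ and $q|T|\le\gamma p|R|$. Let $S=T_q\cup R_p$, with the two sets independent, and let $\theta_i=\EE w_i(S\cup\{i\})$ for $i\in R$. Then:
\begin{enumerate}
\item[(a)] $\sum_{i\in R}(1-\theta_i)\le2\gamma|R|$;
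\item[(b)] the set $H=\{i\in R:\theta_i\ge1/2\}$ satisfies $\EE f(\one_{S\cap H})\le CW\sqrt p\,\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each $w(S)$ by its mean over the internal randomness of the trimming. This preserves $\theta$ and membership in $\mathcal P_S$, and it preserves \eqref{eq:trim} by Jensen's inequality. So we may assume that $w$ is deterministic. Note that $S$ has a product law and $\EE|S|\le2p|R|$.

(a) Given $i\in S$, the set $S$ has the law of an unconditioned $S\cup\{i\}$. Since $\PP(i\in S)\ge p$,
\[
p\sum_{i\in R}(1-\theta_i)\le\EE\sum_{i\in S}(1-w_i(S))\le\gamma\,\EE|S|\le2\gamma p|R| .
\]

(b) We first bound the average of the trimmed set. Some point of $\mathcal P_S$ has weight one on $R_p$ and total weight at most $(|T_q|-\gamma|R_p|)_+$ elsewhere. The variable $|T_q|-\gamma|R_p|$ has nonpositive mean and variance at most $2p|R|$, so its positive part has mean at most $\sqrt{2p|R|}$. Also, $p^{-1/2}\sigma\circ\one_{R_p}$ is admissible, so $\EE f(\one_{R_p})\le W\sqrt p$. By \eqref{eq:trim},
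\begin{equation}\label{eq:trimmed}
\EE f(w(S))\le W\sqrt p+2\tau\sqrt{2p|R|}\le6W\sqrt p .
\end{equation}

Next we remove the trimming. Let $S'$ be obtained from $S$ as in Lemma~\ref{lem:shearer}, with $\alpha=1/(8\log n)$. Define
\[
v(S)=\EE[w(S')\mid S],\qquad g_i(S)=\EE[w_i(S'\cup\{i\})\mid S].
\]
Since $S'$ has the same law as $S$, Jensen's inequality and \eqref{eq:trimmed} give $\EE f(v(S))\le6W\sqrt p$. Given $S$, the coordinates of $S'$ are independent, and each $i\in S$ lies in $S'$ with probability at least $\alpha$. Hence $v_i(S)\ge\alpha g_i(S)$ for $i\in S$. With $F=\{i\in S\cap H:g_i(S)<1/4\}$, it follows that
\[
\one_{S\cap H}\le(4/\alpha)\,v(S)+\one_F .
\]
For $i\in H$, Lemma~\ref{lem:shearer} with $t=1/4$ gives $\PP(g_i(S)<1/4)\le1/n$. This event depends only on $S\setminus\{i\}$, so $\EE|F|\le\EE|S|/n\le2p$. Therefore
\[
\EE f(\one_{S\cap H})\le(4/\alpha)\cdot6W\sqrt p+2p\tau\le(192\log n+4)\,W\sqrt p.\qedhere
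\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We may assume $m\le n$, since otherwise the algorithm reads all of $r$. Each iteration removes at least a quarter of $U$, uses two batches, and makes at most $(u+2)m$ queries in expectation. The last step makes $O(m\log n)$ queries. This gives the resource bounds.

Fix an iteration and condition on the past. At least $|R|$ rows of $U$ have $\norm{e_i}_L\ge\tau$, so Lemma~\ref{lem:compare}(a) gives $\tau^2|R|\le3W^2$. The loop condition gives $q\le\gamma$, so $p_\ell\le1$. Also, $T^J=R$.

\emph{A good event.} Given $P^0$, let $\theta^\ell$ be the vector defined in Lemma~\ref{lem:decoy} for $T=T^\ell$ and $p=p_\ell$. We claim that, with probability at least $1-1/n$, for all $\ell$ and $i$,
\begin{equation}\label{eq:good}
\min\{|R|,2^{\ell-1}u/q\}\le|T^\ell|\le s_\ell,\qquad|\hat\theta_i^\ell-\theta_i^\ell|\le1/8 .
\end{equation}
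If $|T^\ell|$ is too large, a fixed initial segment contains fewer than $2^\ell u$ elements of $P^0$, against a mean of at least $2^{\ell+1}u-1$. If it is too small, a fixed initial segment contains at least $2^\ell u$ elements, against a mean of at most $2^{\ell-1}u$. Given $P^0$, each $\hat\theta_i^\ell$ is an average of $u$ independent $[0,1]$-valued variables with mean $\theta_i^\ell$. Chernoff bounds make each failure probability $e^{-\Omega(u)}$, and a union bound proves the claim for large $C_0$.

Assume \eqref{eq:good}. Then $q|T^\ell|\le\gamma p_\ell|R|$, so Lemma~\ref{lem:decoy} applies. By part (a), at most $8\gamma|R|$ rows have $\theta_i^\ell<3/4$. As $8\gamma J=1/2$, at least half of $R$ has $\min_\ell\hat\theta_i^\ell\ge5/8$. Hence every $i\in G$ has $\theta_i^\ell\ge1/2$ for all $\ell\in[J]$. Part (b) and monotonicity of $f$ now give, over the fresh sample $G_q$,
\[
\EE f(\one_{G_q\cap T^\ell})\le CW\sqrt{p_\ell}\,\log n\qquad(\ell\in[J]).
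\]

\emph{The error on $G$.} By \eqref{eq:good}, $|T^{\ell-1}|\ge s_\ell/8$. So $|r_i|\le\norm r_2\sqrt{8/s_\ell}$ on $T^\ell\setminus T^{\ell-1}$. Symmetrization gives
\[
\EE\norm{(\hat r-r)\circ\one_G}_L\le\frac2q\,\EE f(r\circ\one_{G_q})
\le2\tau\sum_{i\in T^0}|r_i|+\frac{CW\norm r_2\log n}{q}\sum_{\ell=1}^J\sqrt{p_\ell/s_\ell}.
\]
The first term is at most $2\tau\sqrt{s_0}\,\norm r_2\le2W\norm r_2\sqrt{6u/m}$. In the second, $\sqrt{p_\ell/s_\ell}=q/\sqrt{\gamma m}$. The total is $O(\log^{5/2}n)\,W\norm r_2/\sqrt m$.

If \eqref{eq:good} fails, the conditional expected error on $G$ is still at most $2\tau\sum_{i\in R}|r_i|\le4W\norm r_2$. This happens with probability at most $1/n\le1/\sqrt m$. Summing over the $O(\log n)$ iterations proves the bound in expectation.

\emph{High probability.} We use the median selection rule of \cite{HS}. Run $O(\log(2/\delta))$ independent copies in parallel. Stop any copy that would exceed ten times the bound on its expected number of queries, and let it return zero. Let $\Delta$ be ten times the bound on the expected error. Each copy is within $\Delta$ of $r$ with probability at least $0.8$, so a strict majority are with probability $1-\delta$. Return the copy that is the center of the smallest $\norm\cdot_L$-ball containing a strict majority of the copies. That ball has radius at most $2\Delta$ and contains a good copy, so the error is at most $3\Delta$.
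\end{proof}

\section{Proofs for the regression guarantees}\label{app:regression}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The resource bounds follow from Theorem~\ref{thm:est}. Assume that all $N$ estimates meet their error bound, which has probability at least $1-\delta$. Write
\[
g_t=\cL(x_t)-\opt,\qquad h_t=\norm{A(x_t-x^\star)}_2,\qquad\bar\rho_t=\max\{\rho_t,\sqrt\lambda\}.
\]
By \eqref{eq:growth}, $h_t^2\le g_t$.

Suppose that $h_t\le2\bar\rho_t$. Every element of $M_t$ is then a difference of two elements of $A(\cC-x^\star)\cap3\bar\rho_tB_2$. By \eqref{eq:mono}, this set lies in $3\bar\rho_tL_\lambda(x^\star)$. So $W(M_t)\le6\bar\rho_t\,\dind_\lambda(x^\star)^{1/2}$. The residual $r=b-Ax_t$ has $\norm r_2\le\sqrt{\opt}+h_t\le3\bar\rho_t/\sqrt\eps$. The assumption on $m$ therefore gives $\norm{\hat r-r}_{M_t}\le\bar\rho_t^2/(16N)$.

Let $\hat v=A(x_{t+1}-x_t)$. For every $v\in M_t$, the optimality of $\hat v$ yields
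\[
\norm{\hat v-r}_2^2-\norm{v-r}_2^2\le2\inner{\hat v-v}{\hat r-r}\le\bar\rho_t^2/(4N).
\]
Taking $v=0$, and then $v=A(x^\star-x_t)$ when it is feasible, we obtain
\begin{equation}\label{eq:step}
g_{t+1}\le g_t+\bar\rho_t^2/(4N),\qquad\text{and}\qquad g_{t+1}\le\bar\rho_t^2/4\ \text{ if }h_t\le\rho_t .
\end{equation}

We show by induction that at each time $t$ one of the following holds:
\begin{enumerate}
\item[(I)] $h_t\le\rho_t$, and also $g_t\le\rho_t^2$ if $t\ge1$;
\item[(II)] $\rho_t^2\le\lambda$ and $g_t\le(1+t/N)\lambda$.
\end{enumerate}
If (I) fails at $t=0$, then $\rho_0^2<h_0^2\le g_0\le\lambda$, so (II) holds. Both cases imply $h_t\le2\bar\rho_t$, so \eqref{eq:step} applies. If (I) holds and $\rho_t^2>\lambda$, then $g_{t+1}\le\rho_{t+1}^2$, which gives (I). If (I) holds and $\rho_t^2\le\lambda$, then $g_{t+1}\le\lambda/4$, which gives (II). If (II) holds, the first inequality in \eqref{eq:step} preserves it. Finally, $g_N\le\max\{\rho_N^2,2\lambda\}=2\lambda$.
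\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By passing to its affine hull, we may assume that $\cC$ has an interior. The shallow-cut ellipsoid method \cite[Section 4.6]{GLS} efficiently finds $c$ and $Q$ with
\[
\cE(c,Q)\subseteq\cC\subseteq\cE(c,Q/\beta),\qquad\beta=4d^3 .
\]
By Lemma~\ref{lem:compare}(c), $d_{\beta\lambda}(A;Q/\beta)=d_\lambda(A;Q)\le2\dind_\lambda(\cC)$. Apply Lemma~\ref{lem:source} to the outer ellipsoid with parameters $\eps/4$ and $\beta\lambda$. In view of \eqref{eq:nontrivial}, this takes $O(\dind_\lambda(\cC)\log n/\eps)$ queries. With probability $0.9$ it returns $x_0$ with
\[
\cL(x_0)-\opt\le\eps\,\opt/4+12\beta\lambda\le\max\{\Lambda,\rho_0^2\},
\qquad\Lambda\coloneqq\frac{\eps\,\opt+\lambda}2,\quad\rho_0^2\coloneqq24\beta\lambda .
\]
Run Algorithm~\ref{alg:reg} from $x_0$ with $N=\lceil\log_4(48\beta)\rceil=O(\log n)$, $\delta=0.1$, and the largest $m$ that the remaining budget allows. By \eqref{eq:growth}, the starting condition of Theorem~\ref{thm:local} holds with parameters $(\eps/2,\Lambda)$. By \eqref{eq:mono}, $\dind_\Lambda(x^\star)\le2\dind_\lambda(\cC)$. So a budget of $O(N^3\log(2N)\log^9n\cdot\dind_\lambda(\cC)/\eps)$ suffices for excess loss $2\Lambda=\eps\,\opt+\lambda$, with overall probability at least $0.8$.
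\end{proof}

\textbf{Precision.} Algorithm~\ref{alg:reg} accesses $\cC$ only by linear maximization over $M_t$ and projection onto $M_t$. Both can be solved to error $\eta$ with a running time polynomial in $\log(1/\eta)$ \cite{GLS}. Errors in the maximizations affect $\tau$, \eqref{eq:trim} and the median selection additively, which amounts to replacing $W(M_t)$ by $W(M_t)+\eta\,\mathrm{poly}(n)$. An error in the projection objective adds directly to \eqref{eq:step}. Inverse polynomial accuracy at the scale set by $\lambda$ therefore suffices.

\section{Proofs for lower bounds}\label{app:lower}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:repeat}}

Both results follow from the next lemma.

\begin{lemma}\label{lem:chain}
Let $K\subseteq\RR^n$ be compact with $0\in K$, and let $D\ge0$. Suppose that for each $\eps\in(0,1]$ there is an adaptive randomized algorithm with at most $D/\eps$ queries and outputs in $K$ that, for every $b$, returns with probability at least $0.6$ a point $\hat y$ with
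\begin{equation}\label{eq:success}
2\inner b{\hat y}-\norm{\hat y}_2^2\ \ge\ \max_{y\in K}\big(2\inner by-\norm y_2^2\big)-\eps\norm b_2^2-1 .
\end{equation}
Then $W(K\cap B_2)\le C\sqrt D\log^5n+1/2$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2n\rceil+J_0$, where $J_0\ge10$ is a constant chosen at the end. Until then, no constant depends on $J_0$. Define
\[
\phi(y)=\frac{2y}{2J+\norm y_2^2},\qquad V=\phi(K),\qquad h(b)=\max_{v\in V}\inner bv,\qquad\psi(S)=\EE h(\sigma\circ\one_S).
\]
The function $h$ is sublinear, and $0\le h(b)\le\norm b_2/\sqrt{2J}$. For $L=K\cap B_2$ we have $\norm z_L\le(J+1)(h(z)+h(-z))$, so
\begin{equation}\label{eq:fpsi}
f(\one_S)\le2(J+1)\psi(S).
\end{equation}

Set $\eta=1/(480J^2)$. Let the grid $\Gamma$ consist of zero and the numbers $\pm4^{-J}(1+\eta)^t$, $t=0,1,\dots$, up to the first of magnitude at least $2^J$. It has $M=O(J^3)$ nonzero elements. Call $b\in\Gamma^n$ a \emph{level-$j$ input for $S$} if it is supported on $S$, $\norm b_2\le2^j$, and $h(b)\ge1$.

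For $j\in[J]$, let $\mathcal A_j$ be the algorithm for $\eps=4^{-j}$. We may assume that it never repeats a query. On a level-$j$ input, the maximum in \eqref{eq:success} is at least $2J$. A successful run of $\mathcal A_j$ therefore satisfies
\begin{equation}\label{eq:witness}
2\inner b{\hat y}-\norm{\hat y}_2^2\ge2J-2,\qquad\text{and hence}\qquad\inner b{\phi(\hat y)}\ge1-1/J .
\end{equation}

\emph{Step 1: few nonzero labels are seen.} For a random seed $\omega$, let $k_j^\omega(S)$ be the largest number of nonzero answers that $\mathcal A_j$ receives on any $b\in\Gamma^n$ supported on $S$. Let $k_j(S)=\EE_\omega k_j^\omega(S)$.

Fix $\omega$ and let $S=[n]_p$. An execution up to its $t$-th nonzero answer is determined by the times and values of these $t$ answers. There are at most $(MD4^j)^t/t!$ choices. Each specifies $t$ distinct rows, independently of $S$, and can occur only if all of them lie in $S$. Hence $\PP(k_j^\omega(S)\ge t)\le a^t/t!$, where $a=pMD4^j$. Since $\sum_{t\ge1}\min\{1,a^t/t!\}\le7a$,
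\begin{equation}\label{eq:few}
\EE\,k_j([n]_p)\le7pMD4^j .
\end{equation}

\emph{Step 2: small sets of near-maximizers.} Fix $S$. We construct finite sets $V_j\subseteq V$ containing zero such that every level-$j$ input $b$ has some $v\in V_j$ with $\inner bv\ge1-1/J$. There are no level-$0$ inputs, so we take $V_0=\{0\}$. For $j\in[J]$ we will also ensure that
\begin{equation}\label{eq:size}
\log|V_j|\le CJ\,k_j(S).
\end{equation}

Suppose first that $k_j(S)<1/10$. We claim that there is no level-$j$ input, so that $V_j=\{0\}$ works. If $b$ were one, then with probability greater than $1-0.1-0.4-0.4>0$ the seed would have $k_j^\omega(S)=0$ and succeed on both $b$ and $-b$. Both runs would see only zeros and return the same $\hat y$. Success on $-b$ gives $-2\inner b{\hat y}-\norm{\hat y}_2^2\ge-2$. Adding this to the first inequality in \eqref{eq:witness} gives $0\ge2J-4$, a contradiction.

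Now suppose that $k_j(S)\ge1/10$. Call a seed \emph{light} if $k_j^\omega(S)\le10k_j(S)$. For each level-$j$ input, a random seed is light and successful with probability at least $1/2$. There are at most $(M+1)^n$ inputs. By a union bound, some list of $O(n\log M)$ light seeds contains a successful seed for every one of them. Each light seed produces at most $(nM+1)^{10k_j(S)}$ different outputs on these inputs. Let $V_j$ consist of zero and the images under $\phi$ of all these outputs. Then \eqref{eq:size} holds, and \eqref{eq:witness} gives the required $v$.

\emph{Step 3: approximation by convex hulls.} Suppose that $\psi(S)>0$, and set $\Lambda=\psi(S)/(120J)$. We claim that, for $0\le j\le J$ and all real $b$ supported on $S$,
\begin{equation}\label{eq:support}
(1-3/J)\,h(b)\le\max_{v\in V_j}\inner bv+2^{1-j}\norm b_2+\Lambda\norm b_\infty .
\end{equation}
All terms on the right are nonnegative. By homogeneity we may assume that $h(b)=1+1/J$, so the left side is at most $1-2/J$. We may then assume that $\norm b_2\le2^{j-1}$ and $\norm b_\infty\le1/\Lambda$.

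Round $b$ to a vector $\tilde b\in\Gamma^n$ as follows. Entries of magnitude below $4^{-J}$ become zero. This changes $b$ by at most $\sqrt n\,4^{-J}\le1/(2J)$ in Euclidean norm. The other entries are rounded independently and without bias to an adjacent grid point. The resulting error $\xi$ is supported on $S$ and has independent centered entries with $|\xi_i|\le\eta|b_i|\le\eta/\Lambda$. Each $\xi_i$ is dominated in the convex order by $(\eta/\Lambda)\sigma_i$, so
\[
\EE h(\pm\xi)\le(\eta/\Lambda)\,\psi(S)=1/(4J).
\]
Fix an outcome with $h(\xi)+h(-\xi)\le1/(2J)$. Then $h(\pm(\tilde b-b))\le1/J$. In particular $h(\tilde b)\ge1$. Also $\norm{\tilde b}_2\le(1+\eta)\norm b_2\le2^j$, so $\tilde b$ is a level-$j$ input. The point $v\in V_j$ from Step 2 satisfies $\inner bv\ge\inner{\tilde b}v-h(\tilde b-b)\ge1-2/J$. This proves \eqref{eq:support}.

\emph{Step 4: chaining.} Restrict all vectors to the coordinates in $S$. Inequality \eqref{eq:support} compares support functions, so
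\[
(1-3/J)\,V\subseteq\conv(V_j)+2^{1-j}B_2+\Lambda B_1 .
\]
Let $\psi_j=\EE\max_{v\in V_j}\inner{\sigma\circ\one_S}v$, so that $\psi_0=0$. For $j<J$, decompose each point of $(1-3/J)V_{j+1}$ according to this inclusion. The Euclidean parts form a set of at most $|V_{j+1}|$ vectors of norm at most $2^{1-j}$. The subgaussian maximal inequality gives
\[
(1-3/J)\,\psi_{j+1}\le\psi_j+2^{1-j}\sqrt{2\log|V_{j+1}|}+\Lambda .
\]
For $j=J$, the inclusion gives $(1-3/J)\psi(S)\le\psi_J+2^{1-J}\sqrt{|S|}+\Lambda$. We combine these $J+1$ inequalities. Since $J\ge10$, we have $(1-3/J)^{J+1}\ge1/51$ and $(J+1)\Lambda\le\psi(S)/109$. Hence
\[
\frac{\psi(S)}{100}\le\sum_{j=1}^J2^{2-j}\sqrt{2\log|V_j|}+2^{1-J}\sqrt{|S|}.
\]
This also holds when $\psi(S)=0$. Take expectations over $S=[n]_p$, using \eqref{eq:few}, \eqref{eq:size} and Jensen's inequality:
\[
\EE\psi([n]_p)\le C\sqrt p\,\big(J^3\sqrt D+2^{-J}\sqrt n\big).
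\]
By \eqref{eq:fpsi} and Lemma~\ref{lem:compare}(b), $W(K\cap B_2)\le CJ^5\sqrt D+CJ^22^{-J/2}$. The last term is at most $1/2$ once $J_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $x\in\cC$ and set $K=A(\cC-x)/\sqrt\lambda$, so that $K\cap B_2=L_\lambda(x)$. Given $b$, run an $(\eps,\lambda)$-accurate algorithm on the response $Ax+\sqrt\lambda\,b$, for which $\opt\le\lambda\norm b_2^2$. Then $\hat y=A(\hat x-x)/\sqrt\lambda$ satisfies \eqref{eq:success} with probability $2/3$. Lemma~\ref{lem:chain} applies with $D=D_\lambda(A,\cC)$. By \eqref{eq:nontrivial}, its additive term $1/2$ can be absorbed, giving $\dind_\lambda(x)\le CD\log^{10}n$. Take the supremum over $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repeat}]
Summing an admissible vector over the $k$ copies of each row and dividing by $\sqrt k$ gives an admissible vector. So repetition does not increase $\dind_\lambda$, and the upper bound follows from Theorem~\ref{thm:upper}.

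For the lower bound, let $m$ be the query complexity of $(A^{(k)},\cC)$. Since $\dind_\lambda(\cC)\le n$, we may assume that $m\le n/\eps\le k/2$. Fix $x$ and normalize as in the preceding proof. We verify the hypothesis of Lemma~\ref{lem:chain} at each accuracy $\eps'$, with $D=60\eps(m+n)$.

If $\eps'<\eps$, read all $n\le D/\eps'$ labels. Otherwise, set $\gamma=\lceil k\eps/\eps'\rceil/k$, so that $\eps/\eps'\le\gamma\le2\eps/\eps'$. For each row $i$, mark a uniformly random set of $\gamma k$ copies. Define $b'$ to be $b_i/(\gamma\sqrt k)$ on the marked copies and zero on the others. Writing $y^{(k)}$ for the repeated and rescaled version of $y$, we have
\[
\inner{b'}{y^{(k)}}=\inner by,\qquad\norm{y^{(k)}}_2=\norm y_2,\qquad\eps\norm{b'}_2^2\le\eps'\norm b_2^2 .
\]
The algorithm for $A^{(k)}$, run on $b'$, thus achieves \eqref{eq:success} at accuracy $\eps'$ with probability $2/3$.

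Simulating it requires a query to $b$ only when it reads a marked copy. Given the past, each new copy is marked with probability at most $\gamma k/(k-m)\le2\gamma$. So the expected number of queries to $b$ is at most $4\eps m/\eps'$. Stopping before this number exceeds $D/\eps'$ leaves success probability at least $2/3-1/15=0.6$. As before, $\dind_\lambda(x)\le C\eps(m+n)\log^{10}n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}

\begin{proof}
Let $s=\sqrt n$ and $u=\log(100M)$. Split $[n]$ into $s$ blocks of size $s$, and let $S$ contain one independent uniform element from each block. Define
\[
\cC_0=\tfrac2sB_\infty+uB_1,\qquad\cC_S=\conv\big(\cC_0\cup[-1,1]^S\big),
\]
where the cube is supported on $S$. We have $\cC_0\subseteq(2+u)B_2$. So $Q^{-1}=(2+u)^2I+s\,\mathrm{diag}(\one_S)$ defines an ellipsoid enclosing $\cC_S$, and $d_\lambda(A;Q)\le\tr(Q^{-1})/\lambda=O(su^2)$. This proves (a).

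The support function of $\cC_0$ is $h_0(z)=\frac2s\norm z_1+u\norm z_\infty$. Fix $z$ with $\norm z_\infty=1$. Then $X=\sum_{i\in S}|z_i|$ is a sum of independent $[0,1]$-valued variables with $\EE X=\norm z_1/s$, so $\EE e^X\le e^{2\EE X}$. Hence $\PP(X>h_0(z))\le e^{-u}$. That is, a fixed halfspace containing $\cC_0$ also contains $\cC_S$, except with probability $1/(100M)$.

Fix a separation oracle for $\cC_0$, and let the oracle for $\cC_S$ give the same answer whenever that answer is valid. Fix the seed of an algorithm with at most $n/100$ queries. With probability at least $0.99$ over $S$, its first $M$ oracle answers are those for $\cC_0$. It then queries a set $I$ that does not depend on $S$. Since $\EE|I\cap S|\le s/100$, we have $|I\cap S|\le s/4$ with probability at least $0.96$.

Let $b=\sigma\circ\one_S$, so that $\opt=0$. Condition on $S$ and on the labels read, which together determine the output. Each unread coordinate of $S$ independently contributes at least $1$ to the loss with probability at least $1/2$. If there are at least $3s/4$ such coordinates, the loss exceeds $\lambda=s/4$ with probability at least $0.9$ for large $s$. The overall success probability is thus at most $0.15$. Averaging over the seed proves (b).
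\end{proof}

\section{Additional technical proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
(a) Let $\Sigma=\sum_i\norm{e_i}_L^2$, assume $\Sigma>0$, and put $p_i=\norm{e_i}_L^2/\Sigma$. Independently, let $Z_i=\sigma_i/\sqrt{p_i}$ with probability $p_i$, and $Z_i=0$ otherwise. This vector is admissible and is nonzero with probability at least $1-1/e$. In that case, monotonicity gives $f(Z)\ge\sqrt\Sigma$. So $W(L)\ge\EE f(Z)\ge(1-1/e)\sqrt\Sigma$.

(b) The first inequality holds because $p^{-1/2}\sigma\circ\one_{[n]_p}$ is admissible. For the second, write $F(p)=\EE f(\one_{[n]_p})$ and let $Z$ be admissible. The events $|Z_i|>t$ are independent and have probability at most $t^{-2}$. Symmetrization and the layer-cake formula give
\[
\EE\norm Z_L\le2\,\EE f(Z)\le2\int_0^\infty F(\min\{1,t^{-2}\})\,dt .
\]
The integral over $[0,\sqrt n]$ is at most $(1+\frac12\log n)\overline W(L)$. For the rest, let $a=\sum_i\norm{e_i}_L$, so that $F(p)\le pa$. The set $[n]_{1/n}$ equals any given singleton with probability at least $1/(en)$. Hence $a\le enF(1/n)\le e\sqrt n\,\overline W(L)$, and the integral over $[\sqrt n,\infty)$ is at most $e\overline W(L)$.

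(c) Let $H=A^\top A+\lambda Q$. Suppose that $\cC\subseteq\cE(c,Q)$. Each $y\in L_\lambda(x)$ equals $Av/\sqrt\lambda$ with $\norm{Av}_2^2\le\lambda$ and $v^\top Qv\le4$. So $v^\top Hv\le5\lambda$, and $\norm Z_{L_\lambda(x)}\le\sqrt5\,\norm{H^{-1/2}A^\top Z}_2$. Whenever $\EE ZZ^\top\preceq I$, the second moment of the right side is at most $5d_\lambda(A;Q)$.

Suppose instead that $\cE(c,Q)\subseteq\cC$. Every $v$ with $v^\top Hv\le\lambda$ has $Av/\sqrt\lambda\in L_\lambda(c)$. For a standard Gaussian vector $g$, it follows that
\[
W(L_\lambda(c))\ge\EE\norm{H^{-1/2}A^\top g}_2\ge\sqrt{(2/\pi)\,d_\lambda(A;Q)}.\qedhere
\]
\end{proof}

\section{Comparison with prior techniques}

The quantity $\overline W$ is a finite-population version of the norm associated with the central limit theorem in Banach spaces \cite[Chapter 10]{LT}, and Lemma~\ref{lem:compare}(b) is a form of the classical multiplier inequality. Han and Wellner \cite{HW} use such inequalities to analyze passive least squares with noise independent of the covariates, and show that they fail for dependent noise. Theorem~\ref{thm:est} recovers a bound of this type for arbitrary residuals by choosing the rows adaptively. Its counterpart for Gaussian linear measurements, with the Gaussian width in place of $W$, is due to Math\'e \cite{Mathe}.

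Several ingredients of Algorithm~\ref{alg:est} have precedents. Repeated halving, and scoring a row by adding it to a uniform sample, come from Cohen et al.\ \cite{CLMMPS}. Optimizing over fractional subsets of a sample is standard in robust estimation \cite{DKKLMS}. Goldwasser et al.\ \cite{GKKM} reject suspicious points while keeping most of a reference distribution. Sabato and Munos \cite{SM} use labels to adjust sampling rates over a given partition in unconstrained regression, and Heinrich \cite{Heinrich} does so for the blocks of a mixed norm. Algorithm~\ref{alg:est} is given no partition and constructs one from the norm.

The output counting in Lemma~\ref{lem:chain} is in the spirit of sample compression \cite{LW}. Hiding a random set from polynomially many oracle calls, as in Theorem~\ref{thm:nonadaptive}, is a familiar device from submodular optimization \cite{GHIM}.

\end{document}
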